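# Estimating Many Sums by Weighted Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a sum of $n$ non-negative variables takes about $\sqrt n$ samples when variables are drawn in proportion to their values, and about $\sqrt[3]n$ when uniform samples are also available. We determine how far these bounds improve when $d$ sums over the same $n$ items are wanted. Each sum has its own weighted sampler, and an item that has been seen can be looked up in another sum at unit cost. Let $\kappa=\epsilon^{-2}\ln(d/\delta)$, with $\epsilon\le 1/10$ and $\delta\le 1/100$, and suppose $\kappa$ is at most a small constant times $n$. We prove that estimating all the sums within $1\pm\epsilon$, with probability $1-\delta$, takes
$$\Theta\big(\sqrt{dn\kappa}+d\,n^{1/3}\kappa^{2/3}\big)$$
operations without uniform sampling, and $\Theta(d\,n^{1/3}\kappa^{2/3})$ with it. Thus amortization breaks the square-root bound but not the cube-root bound, and uniform sampling saves only a constant factor once $d\ge(n/\kappa)^{1/3}$. The sums must be fixed in advance, but no similarity or overlap between them is assumed. In the sublinear range we also find the optimal tradeoff among weighted samples, lookups and uniform samples, up to a constant factor in the number of weighted samples.

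## 1 Introduction

Motwani, Panigrahy and Xu [9] asked how many samples are needed to estimate the sum of $n$ non-negative variables. With *linear weighted sampling*, which returns a variable with probability proportional to its value, they showed that the answer is $\tilde\Theta(\sqrt n)$ for constant accuracy. If uniform sampling is available too, it is $\tilde\Theta(\sqrt[3]n)$. Beretta and Tětek [1] later made both bounds tight up to constant factors.

These results concern a single sum. The motivating example in [9] is the size of a search engine's index, written as a sum over web domains. In that example there is one sum for each engine, and all of them range over the same domains. A domain discovered through one engine can be looked up in another. Does this make the sums cheaper to estimate together than separately?

One might expect no saving in the worst case. The engines may weight the domains in unrelated ways, and the domains found through one are a biased sample, with unknown bias, from the viewpoint of the next. Nevertheless the worst-case cost falls by a polynomial factor. For constant accuracy and confidence, and ignoring factors of $\log d$, we show that the cost per sum is
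$$\sqrt{n/d}+\sqrt[3]n .$$
For instance, $n^{1/3}$ sums can be estimated with $\tilde O(n^{2/3})$ operations, whereas separate runs of an optimal single-sum estimator take about $n^{5/6}$. Our estimator treats the sums one at a time, in any order fixed in advance, and does not need to know $n$.

We prove that both terms are necessary. The first comes from sums with disjoint supports. The second comes from sums with independent random supports, and it persists even when uniform samples are free. The upper and lower bounds also agree in their dependence on accuracy and confidence, including the logarithm of $d$.

### 1.1 Applications

Let $x_{ij}$ be the number of pages that collection $j$ holds from domain $i$. The collections may be search engines, archives, or successive snapshots of one index. A random page of a collection gives a weighted sample of its domains. A count restricted to a named domain gives a lookup, which we assume to be exact. Uniform sampling needs something more, such as a list of the domains. Our results quantify how much that list is worth.

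Similarly, suppose that in an $n$-vertex graph with non-negative edge weights we can take a random walk step from a given vertex and query the weight of a pair of known vertices. The weighted degrees of $d$ given non-isolated vertices are then $d$ sums to which our estimator applies.

### 1.2 Related Work

For one sum and constant confidence, Beretta and Tětek [1] prove the bound $\Theta(\sqrt n/\epsilon)$ for weighted sampling. With uniform sampling as well, they prove $\Theta(n^{1/3}/\epsilon^{4/3})$ in the sublinear range. They also treat unknown $n$. Our bounds reduce to theirs for $d=1$ and constant $\delta$. Bhattacharya, Mondal and Pradhan [3] give single-sum bounds in terms of the $\ell_2$ norm of the sampling distribution. Ron and Tsur [10] study the size of one hidden set under several kinds of access. For $d$ sums without uniform sampling, the best earlier worst-case bound we know is $O(d\sqrt n\,\epsilon^{-1}\log(d/\delta))$, obtained by repeating the estimator of [1].

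Evaluating one source's samples in another source is an old idea. Bharat and Broder [2] use it to compare search engines. It also underlies biased sampling models [12] and bridge sampling [7], for which Micaletto [8] gives finite-sample bounds. These methods estimate ratios of sums, with an error governed by the overlaps between the distributions. We estimate the sums themselves and assume no overlap.

Several of our ingredients are borrowed. Counting returns to a sampled set of known weight is a form of capture–recapture [11], and is used for sums in [3]. Stopping after a fixed number of successes is analyzed in [4]. The function $\min(1,x/\tau)$ comes from threshold sampling [5], and our use of it is close to the thresholded harmonic-mean estimator of [1]. Each column of our hard inputs is a 0/1 instance of the kind used in [1, 9]. The factor $\log d$ arises as it does in computing with noisy bits [6]. The main new step is a potential argument showing that the labels collected for earlier sums can replace uniform samples, in the amortized sense, without any estimate of their bias.

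## 2 Definitions and Summary of Results

The input is a non-negative $n\times d$ matrix $(x_{ij})$, fixed before the algorithm starts. Following [9], we call its rows *buckets*. The column sums $S_j=\sum_i x_{ij}$ are positive, and we write $p_j(i)=x_{ij}/S_j$. There are three operations.

- A *weighted sample* from column $j$ returns the label of a bucket $i$ drawn from $p_j$, together with $x_{ij}$.
- A *lookup* takes a column $j$ and a label $i$ returned earlier, and returns $x_{ij}$.
- A *uniform sample*, when allowed, returns the label of a uniformly random bucket.

Samples are drawn independently, with replacement. Labels can be compared but cannot be guessed, since an algorithm that could list them could sample uniformly.

An *$(\epsilon,\delta)$-estimator* outputs $S'_1,\dots,S'_d$ such that, with probability at least $1-\delta$, we have $|S'_j-S_j|\le\epsilon S_j$ for all $j$ simultaneously. Throughout,
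$$0<\epsilon\le\tfrac1{10},\qquad 0<\delta\le\tfrac1{100},\qquad \kappa=\epsilon^{-2}\ln(d/\delta).$$
Our estimators meet their cost bounds on the same event on which they are accurate. If $n$ is known, they can be cut off so that the cost bounds always hold. Our lower bounds apply to expected cost, with $n$ known.

For $\kappa\le cn$, where $c>0$ is an absolute constant, the optimal total number of operations is as follows.

| Operations allowed | Total cost |
|---|---|
| weighted samples | $\Theta(d\sqrt{n\kappa})$ |
| weighted samples and lookups | $\Theta(\sqrt{dn\kappa}+d\,n^{1/3}\kappa^{2/3})$ |
| all three | $\Theta(d\,n^{1/3}\kappa^{2/3})$ |

Section 3 gives the estimator for the second line. Section 4 adds uniform sampling and gives each operation its own budget. Suppose $d\ell$ lookups and $u$ uniform samples are allowed, where $\ell,u\in[0,\infty]$, and put
$$g=\min\{\,d+u/\kappa,\ 1+\ell/\kappa\,\}.\tag{1}$$
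Provided $g\kappa\le10^{-7}n$, the optimal number of weighted samples per sum is
$$\Theta\big(\sqrt{n\kappa/g}\big).$$
In this sense one more sum is as useful as $\kappa$ uniform samples. Section 5 proves all the lower bounds.

## 3 An Estimator using Weighted Samples and Lookups

Consider first a column that is the indicator of a set $T$. Suppose we hold a *pool* $R$ of labels found while treating earlier columns. Lookups at random members of $R$ estimate $|R\cap T|$. The frequency with which weighted samples land in $R$ estimates $|R\cap T|/|T|$. The quotient estimates $|T|$, however $R$ was obtained. If the pool meets $T$ too rarely, we can instead count repeats among the samples of $T$.

Either method needs about $\kappa$ coincidences. Now $Q$ samples from $n$ buckets should produce at least about $Q^2/n$ coincidences, even when they come from different distributions. This suggests that $j$ columns need only $\sqrt{jn\kappa}$ samples in total. We will show that about $j\kappa$ lookups per column suffice to exploit these coincidences. The two costs balance at $j\approx(n/\kappa)^{1/3}$, at which point we discard the pool and start again.

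For general values, a few large entries may dominate the pool and escape the lookups. We therefore clip the values at a threshold chosen from the data.

Fix
$$k=\lceil200\kappa\rceil,\qquad\theta=\epsilon/10,\qquad\alpha=\frac{1+\theta}{1-\theta}.$$
Then $1<\alpha\le1.03$ and $1-\epsilon\le\alpha^{-3}\le\alpha^3\le1+\epsilon$. The upper bounds use only the following standard martingale inequality, proved in the Appendix.

**Lemma 1.** *Let $Z_1,Z_2,\ldots\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. Put $A_t=\sum_{r\le t}Z_r$ and $B_t=\sum_{r\le t}E[Z_r\mid\mathcal F_{r-1}]$. With probability at least $1-2(\delta/d)^2$,*
$$|A_t-B_t|\le\theta(B_t+k)\quad\text{for all }t.$$

We call the sequence *regular* when this event occurs. A sequence that ends at a stopping time is padded with zeros. For a regular sequence,
$$A_t\le k\Rightarrow B_t\le\alpha k,\qquad A_t\ge k\Rightarrow B_t\ge k/\alpha,\qquad B_t\le2A_t+k.\tag{2}$$

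The following procedure treats one column. We omit the column index from $x_i$, $p$ and $S$.

---

**PoolEst**$(R,L)$

1. Draw $L$ labels uniformly from $R$, with replacement, and look up their values $y_1,\dots,y_L$. Let $\rho=L/|R|$. If $R$ is empty, make no lookups and let $\rho=\infty$.
2. Let $\hat F(\sigma)=\sum_r\min(1,y_r/\sigma)$. If at least $k$ of the values are positive, let $\tau>0$ be the largest solution of $\hat F(\tau)=k$. Otherwise let $\tau=0$.
3. Take weighted samples. A sample $i$ is a *repeat* if it was already sampled in this step. If $i\in R$, declare it a *hit* with probability $\min(1,\tau/x_i)$, whether or not it is a repeat. Let $X_r$ be the total value of the distinct buckets among the first $r$ samples.
4. Stop at the first time $t$ at which there are $k$ repeats or $k$ hits. If there are $k$ repeats, output $(X_0+\dots+X_{t-1})/k$. Otherwise output $\tau t/\rho$.

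---

The procedure always stops within $n+k$ samples. For the analysis only, define $h>0$ and a measure $q$ on the buckets by
$$q(i)=\min(p(i),h),\qquad\sum_i q(i)=\tfrac12 .$$
These depend on the column alone.

**Lemma 2.** *To each call of PoolEst one can associate five sequences as in Lemma 1, such that if they are regular then:*

1. *the output is within $(1\pm\epsilon)S$;*
2. *$t\le8k$ or $t^2h\le9k$;*
3. *$t\,q(R)\le2k\max(1,th/\rho)$.*

*Proof.* We first locate the threshold, assuming $R\ne\emptyset$. Given $R$, the mean of $\hat F(\sigma)$ is
$$F(\sigma)=\rho\sum_{i\in R}\min(1,x_i/\sigma).$$
Both $F$ and $\hat F$ are continuous and non-increasing on $(0,\infty)$, and both tend to zero. We claim that
$$F(\sigma)\le\alpha^2k\ \text{ for all }\sigma>\tau,\qquad\text{and}\qquad k/\alpha^2\le F(\tau)\le\alpha^2k\ \text{ if }\tau>0.\tag{3}$$

If $F$ never takes the value $\alpha^2k$, the upper bounds are immediate. Otherwise fix $\sigma_1$ with $F(\sigma_1)=\alpha^2k$, and let the first sequence consist of the terms of $\hat F(\sigma_1)$. By (2), $\hat F(\sigma_1)>k$. Hence $\tau>\sigma_1$, and the upper bounds follow.

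Next fix $\sigma_2$ with $F(\sigma_2)=k/\alpha^2$. If there is no such point, let $\sigma_2$ be the least positive entry of the column, in which case $F(\sigma_2)<k/\alpha^2$. The second sequence consists of the terms of $\hat F(\sigma_2)$, and (2) gives $\hat F(\sigma_2)<k$. In the first case $\tau<\sigma_2$, which gives the lower bound. In the second case $\hat F(\sigma_2)$ counts the positive values looked up, so $\tau=0$. This proves (3).

The other three sequences are the indicators that a weighted sample is a repeat, that it is a hit, and that it lies in $H=\{i:p(i)>h\}$.

(1) Sample $r+1$ is a repeat with conditional probability $X_r/S$. If the call ends with $k$ repeats, (2) shows that its output lies in $[S/\alpha,\alpha S]$. When $\tau>0$, each sample is a hit with probability
$$\pi=\frac1S\sum_{i\in R}\min(x_i,\tau)=\frac{\tau F(\tau)}{\rho S}.$$
If the call ends with $k$ hits, then $t\pi\in[k/\alpha,\alpha k]$. By (3), the value $\tau t/\rho=S\,t\pi/F(\tau)$ lies in $[\alpha^{-3}S,\alpha^3S]$.

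(2) We have $p(H)\ge\sum_i(p(i)-q(i))=1/2$. For $r\le t$, regularity therefore puts at least $0.495r-0.01k$ of the first $r$ samples in $H$. At most $k$ of them are repeats, so $X_r/S\ge h(0.495r-1.01k)$. If $t>8k$, then
$$\alpha k\ \ge\ \sum_{r=0}^{t-1}\frac{X_r}{S}\ \ge\ ht\big(0.2475(t-1)-1.01k\big)\ \ge\ 0.12\,ht^2 .$$
Thus $t^2h\le9k$.

(3) We may assume $R\neq\emptyset$. If $hS\le\tau$, then $q(R)\le\pi$. There are at most $k$ hits, so $t\,q(R)\le t\pi\le\alpha k$. If $hS>\tau$, then (3) gives $q(R)=hF(hS)/\rho\le\alpha^2kh/\rho$. Both cases imply the claim. □

We now treat the columns in order, in consecutive groups called *epochs*.

---

**ManySums**

1. Begin each epoch with an empty pool $R$.
2. For the $j$th column of the epoch, output *PoolEst*$(R,\,36(j-1)k)$. Then add to $R$ all labels returned by the weighted samples of that call.
3. After each call, end the epoch if it has made at least as many lookups as weighted samples.

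---

The next lemma holds for any rule for ending epochs between calls.

**Lemma 3.** *With probability at least $1-\delta$, all $d$ outputs are accurate and, in every epoch and for every $j$, the first $j$ calls take at most*
$$18\sqrt{jnk}+58jk$$
*weighted samples.*

*Proof.* Write $h_j,q_j$ for the quantities $h,q$ of column $j$. Besides the sequences of Lemma 2, we use one sequence for each pair of columns $a<j$. It runs over the weighted samples of calls $a,\dots,j-1$. A sample with label $i$ scores $q_j(i)/h_j$ if $i$ has not been sampled since the start of call $a$, and scores zero otherwise. The sequence is adapted because the input is fixed in advance.

There are at most $5d+\binom d2\le5d^2$ sequences. They are all regular except with probability at most $10\delta^2\le\delta$, and from now on we assume that they are. Accuracy follows from Lemma 2(1).

Fix an epoch and renumber its columns $1,2,\ldots$. Let $R_j,\rho_j,t_j$ refer to call $j$, and let $Q_j=t_1+\dots+t_j$. Call $j$ *long* if
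$$t_j>9k\max(1,1/\rho_j),$$
and *short* otherwise. For a long call, Lemma 2 gives in turn
$$t_j^2h_j\le9k,\qquad t_jh_j\le\min(1,\rho_j),\qquad t_jq_j(R_j)\le2k.\tag{4}$$

*A long call has little overlap with earlier calls.* Let $M_j(i)=\sum_{r<j}t_rp_r(i)$. Consider the sequence for the first column of the epoch and column $j$, which is empty if $j=1$. Its total is $A=q_j(R_j)/h_j$. A bucket outside $R_j$ was unseen at every step of the sequence, so the conditional means add up to
$$B\ge\frac1{h_j}\sum_{i\notin R_j}M_j(i)q_j(i).$$
Since $B\le2A+k$,
$$\sum_i q_j(i)\min(1,M_j(i))\le q_j(R_j)+h_jB\le3q_j(R_j)+kh_j .$$
Define $w_j=t_jq_j$ if call $j$ is long, and $w_j=0$ otherwise. By (4),
$$\sum_i w_j(i)\min(1,M_j(i))\le7k,\qquad\sum_i w_j(i)^2\le\tfrac92k.\tag{5}$$

*The total length of the long calls.* Let $W_j=w_1+\dots+w_j$, so that $W_{j-1}\le M_j$ pointwise. Define the convex function
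$$\psi(y)=\int_0^y\min(1,v)\,dv .$$
For $y,w\ge0$ it satisfies
$$\psi(y+w)\le\psi(y)+w\min(1,y)+w^2/2,\qquad y\le\sqrt{2\psi(y)}+\psi(y).$$
By (5) and the first inequality, each call raises the potential $\sum_i\psi(W_j(i))$ by at most $10k$. If $\bar y$ is the average of $W_j$ over the $n$ buckets, convexity gives $\psi(\bar y)\le10jk/n$. The second inequality then gives
$$\sum_iW_j(i)\le\sqrt{20jnk}+10jk .$$
Each $q_r$ has mass $1/2$. The long calls among the first $j$ therefore take at most $9\sqrt{jnk}+20jk$ samples.

*The short calls.* If call $1$ is short, then $t_1\le9k$. For a short call $r\ge2$, the bound $|R_r|\le Q_{r-1}$ gives
$$t_r\le9k+\frac{9k}{\rho_r}\le9k+\frac{Q_{r-1}}{4(r-1)} .$$
With $D(j)=9\sqrt{jnk}+29jk$, we have shown that
$$Q_j\le D(j)+\sum_{r<j}\frac{Q_r}{4r}.$$
Since $\sum_{r<j}D(r)/r\le2D(j)$, induction yields $Q_j\le2D(j)$. □

**Theorem 1.** *ManySums is an $(\epsilon,\delta)$-estimator that uses neither uniform samples nor knowledge of $n$. If $\kappa\le n$, then with probability at least $1-\delta$ it is accurate and makes $O(\sqrt{dn\kappa}+d\,n^{1/3}\kappa^{2/3})$ operations.*

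*Proof.* Work on the event of Lemma 3. The first $j$ calls of an epoch make $18j(j-1)k$ lookups. If the epoch continues past call $j$, then
$$18j(j-1)k<18\sqrt{jnk}+58jk,$$
so $j<\sqrt{n/(jk)}+5$. It follows that no epoch has more than $G=(n/k)^{1/3}+6$ calls. The total number of lookups is thus at most $36dGk=O(d\,n^{1/3}\kappa^{2/3})$.

An epoch ended by Step 3 has no more weighted samples than lookups. There is at most one other epoch, and it takes at most $18\sqrt{dnk}+58dk$ weighted samples. □

## 4 Trading Weighted Samples for Lookups and Uniform Samples

When $n$ is known, uniform sampling lets us use the set of all buckets as the pool. We can draw from this pool, and every weighted sample belongs to it. Choosing the better of the two kinds of pool turns out to be optimal.

**Theorem 2.** *Let $n$ be known, let $g$ be given by (1), and suppose $g\kappa\le n$. There is an $(\epsilon,\delta)$-estimator with at most $d\ell$ lookups, at most $u$ uniform samples, and $O(d\sqrt{n\kappa/g})$ weighted samples.*

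*Proof.* Let $g_1=\min\{d,\,1+\lfloor\ell/(36k)\rfloor\}$ and $L=\lfloor\min(u,\ell)\rfloor$. We describe two estimators.

The first is *ManySums* with epochs of fixed length $g_1$. Each call makes at most $\ell$ lookups. There are at most $2d/g_1$ epochs, so by Lemma 3 it takes $O(d\sqrt{n\kappa/g_1}+d\kappa)$ weighted samples.

The second applies when $L\ge1$. It takes $L$ uniform samples once. For each column it runs *PoolEst* with $R$ the set of all buckets, using these labels in Step 1. Lemma 2 applies to each call, and the union bound over the $5d$ sequences needs no independence between calls. Here $q(R)=1/2$ and $\rho=L/n$. If $t>8k$, Lemma 2(3) forces $h\ge L/(4kn)$, and Lemma 2(2) then gives $t\le6k\sqrt{n/L}$. This estimator therefore takes $O(d\kappa\sqrt{n/L}+d\kappa)$ weighted samples.

Finally,
$$g\le\min\{d,1+\ell/\kappa\}+\min(u,\ell)/\kappa=O(g_1+L/\kappa).$$
So one of $g_1$ and $L/\kappa$ is $\Omega(g)$, and we use the corresponding estimator. The term $d\kappa$ is absorbed because $g\kappa\le n$. □

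The choices $\ell=u=0$ and $\ell=u=n^{1/3}\kappa^{2/3}$ give the upper bounds in the first and third lines of the table in Section 2.

## 5 Lower Bounds

In our hard inputs each column is the indicator of a random set, whose size encodes one hidden bit. An estimator may interleave the columns and divide its budget adaptively. We show that with a small budget, flipping a typical bit does not make the observed transcript much less likely. The $d$ possible flips give disjoint ways to fail, which produces the factor $\ln(d/\delta)$.

We first state the argument for an auxiliary problem. Let $V_1,\dots,V_d$ be known sets of size $N$. The input consists of non-empty sets $T_j\subseteq V_j$ of size at most $N/2$. An algorithm may *sample* a uniform element of $T_j$. It may also *probe* any $i\in V_j$ to learn whether $i\in T_j$.

**Lemma 4.** *Suppose that on every input an algorithm estimates all the $|T_j|$ within $1\pm\epsilon$ with probability at least $1-\delta$, using in expectation at most $ds$ samples and $dr$ probes. Let $\gamma=1+r/\kappa$. If $N\ge10^6\gamma\kappa$, then $s=\Omega(\sqrt{N\kappa/\gamma})$.*

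*Proof.* Set
$$\beta=10^{-5},\qquad m=\lfloor\beta N/\gamma\rfloor,\qquad s_0=\beta\sqrt{m\kappa}.$$
We assume $s\le s_0$ and derive a contradiction. Since $m\ge\kappa$,
$$rm/N\le\beta\kappa\le s_0\le\beta m.\tag{6}$$
Let $m_0=m$ and $m_1=m+\lceil3\epsilon m\rceil$. As $\epsilon m\ge1$, we have $m_1\le(1+4\epsilon)m$.

Choose $b\in\{0,1\}^d$ uniformly. Independently for each $j$, let $T_j$ be a uniform subset of $V_j$ of size $m_{b_j}$. Because $(1-\epsilon)m_1>(1+\epsilon)m_0$, the algorithm yields a guess $\hat b$ with $Pr[\hat b\ne b]\le\delta$. We may assume it never makes a probe whose answer it already knows.

*The law of one answer.* Condition on $b$ and on the transcript so far. The sets $T_j$ remain independent, and each is uniform among the sets of its size that are consistent with the transcript. This is because a sample has the same likelihood $1/m_{b_j}$ under every consistent set.

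Suppose $a$ members and $z$ non-members of $T_j$ are known, and let $M=m_{b_j}$. A sample returns a known member with probability $a/M$, and an unclassified element otherwise. In either case it is uniform within that class. A probe is positive with probability $(M-a)/(N-a-z)$.

Thus the law $P$ of an answer in column $j$ depends on $b$ only through $b_j$. Let $P'$ be the law with $M$ replaced by $M'=m_{1-b_j}$. Let $\Lambda_j$ be the product of $P'/P$ over all the answers observed in column $j$. Then $\Lambda_j$ is the likelihood ratio of the whole transcript under $b\oplus e_j$ and under $b$, where $e_j$ is the $j$th unit vector.

Fix the algorithm's coins, sum over $b$ and over the transcripts with $\hat b=b$, and then average over the coins. Since $b$ is uniform, this gives $Pr[\hat b=b\oplus e_j]\ge E[\Lambda_j\mathbf 1_{\hat b=b}]$. The $d$ events on the left are disjoint failures, so
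$$\delta\ \ge\ \sum_{j=1}^dE\big[\Lambda_j\mathbf 1_{\hat b=b}\big].\tag{7}$$

*Most columns receive few operations.* Call an operation in column $j$ *early* if:

- counting this operation, the column has had at most $10s_0$ samples and at most $10r$ probes; and
- before this operation, it has had at most $400s_0$ positive probes.

Whether an operation is early is known before its answer, and the early operations of a column form an initial segment. At an early operation,
$$a\le410s_0\le m/2,\qquad a+z\le m/2+10r\le N/2 .$$
An early probe is therefore positive with probability at most $4m/N$, under both $P$ and $P'$. By (6), the expected number of positive early probes in a column is at most $40s_0$.

Apply Markov's inequality to the numbers of samples, of probes, and of positive early probes. For a uniformly random $j$, it shows that all operations in column $j$ are early with probability at least $7/10$.

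*Early operations reveal little.* For an early operation, let $v$ and $v'$ be the probabilities under $P$ and $P'$ of a known member (for a sample) or of a positive answer (for a probe). Then $v'\le1/2$, and
$$E_P[P/P']=1+\chi,\qquad\chi=\frac{(v-v')^2}{v'(1-v')}\le2v'\Big(\frac v{v'}-1\Big)^2,$$
where $\chi=0$ if $v=v'=0$.

For a sample, $|v/v'-1|=|M'-M|/M\le4\epsilon$, so $\chi\le32\epsilon^2\cdot410s_0/m$. For a probe, $|v/v'-1|=|M-M'|/(M'-a)\le8\epsilon$, so $\chi\le512\epsilon^2m/N$. On every run, the values $\chi$ of the early operations of one column add up to at most
$$131200\,\epsilon^2\frac{s_0^2}m+5120\,\epsilon^2\frac{rm}N\ \le\ (131200\beta^2+5120\beta)\,\epsilon^2\kappa\ \le\ K,$$
where $K=\frac1{10}\ln(d/\delta)$.

Let $\Lambda_j^*$ be the product of $P'/P$ over the early operations of column $j$. The running product of $(P/P')/(1+\chi)$ over these operations is a non-negative martingale starting at $1$. Hence $E[1/\Lambda_j^*]\le e^K$, and $\Lambda_j^*\ge e^{-K}/10$ with probability at least $9/10$.

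*Conclusion.* For a uniformly random $j$, with probability at least $1-\frac3{10}-\frac1{10}-\delta\ge\frac12$ we have both $\hat b=b$ and $\Lambda_j=\Lambda_j^*\ge e^{-K}/10$. Now (7) gives $\delta\ge de^{-K}/20$, that is, $(d/\delta)^{9/10}\le20$. This is impossible because $d/\delta\ge100$. □

Two choices of the sets $V_j$ account for the two terms in (1).

**Theorem 3.** *Let $g$ be given by (1), and suppose $g\kappa\le10^{-7}n$. Suppose an $(\epsilon,\delta)$-estimator makes, in expectation on every input, at most $d\ell$ lookups and at most $u$ uniform samples. Then on some 0/1 input it takes $\Omega(d\sqrt{n\kappa/g})$ weighted samples in expectation.*

*Proof.* Let column $j$ be the indicator of $T_j$, so that a weighted sample is a uniform element of $T_j$.

*Case 1: $g=1+\ell/\kappa$.* Let every $V_j$ be the set of all buckets. A uniform sample does not depend on the input and can be simulated for free. A lookup is a probe. Apply Lemma 4 with $N=n$, $r=\ell$ and $\gamma=g$.

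*Case 2: $g=d+u/\kappa$.* Here $d\le n$. Let the $V_j$ be disjoint blocks of $N=\lfloor n/d\rfloor\ge n/(2d)$ buckets. A bucket can be non-zero only in the column of its block, so a weighted sample reveals its entire row. Simulate a uniform sample by choosing a random bucket and probing it in the column of its block, if it has one. Then the entire row of every returned label is known, and lookups need no further probes. Apply Lemma 4 with $r=u/d$ and $\gamma=g/d$, noting that $N/\gamma\ge n/(2g)\ge10^6\kappa$. □

Taking $\ell=u=0$ shows that weighted samples alone cost $\Omega(d\sqrt{n\kappa})$. The saving in Theorem 1 is therefore impossible without lookups. We now show that it cannot be made larger.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds whenever $\kappa\le cn$. Every $(\epsilon,\delta)$-estimator needs $\Omega(d\,n^{1/3}\kappa^{2/3})$ weighted samples and lookups in total, even if uniform samples are free. Without uniform samples it needs $\Omega(\sqrt{dn\kappa}+d\,n^{1/3}\kappa^{2/3})$.*

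*Proof.* Let $g^*=(n/\kappa)^{1/3}$. For small enough $c$ we have $g^*\ge1$ and $2g^*\kappa\le10^{-7}n$.

Put $\ell=g^*\kappa=n^{1/3}\kappa^{2/3}$. If the expected number of lookups exceeds $d\ell$ on some input, the first claim holds. Otherwise Theorem 3 applies with $u=\infty$ and $g=1+g^*$. It gives $\Omega(d\sqrt{n\kappa/g^*})=\Omega(d\,n^{1/3}\kappa^{2/3})$ weighted samples.

For the second claim, $\sqrt{dn\kappa}$ is the larger term only when $d\le g^*$. In that range Theorem 3 applies with $\ell=\infty$, $u=0$ and $g=d$, and gives $\Omega(\sqrt{dn\kappa})$ weighted samples. □

The first bound extends to the *general weighted sampling* of [9], which draws bucket $i$ from column $j$ with probability proportional to $f(x_{ij})$. Let $f$ range over a fixed finite family that does not depend on the parameters, and consider the inputs of Case 1. If $f(0)=0<f(1)$, such a sample is an ordinary weighted sample. If $f(0)>0$, it can be simulated by probing uniform buckets and accepting a value $x$ with probability $f(x)/\max(f(0),f(1))$. At least half of each column is zero, so this takes a constant expected number of probes. Lemma 4 with $r=n^{1/3}\kappa^{2/3}$ again gives a total cost of $\Omega(d\,n^{1/3}\kappa^{2/3})$, with a constant depending on the family.

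## Appendix

**Proof of Lemma 1.** Let $\lambda\in\{\theta,-\theta\}$ and $\mu_r=E[Z_r\mid\mathcal F_{r-1}]$. By convexity and the inequality $e^\lambda-1\le\lambda+\lambda^2$,
$$E[e^{\lambda Z_r}\mid\mathcal F_{r-1}]\le1+(e^\lambda-1)\mu_r\le\exp\big((\lambda+\theta^2)\mu_r\big).$$
Hence $\exp(\lambda(A_t-B_t)-\theta^2B_t)$ is a non-negative supermartingale starting at $1$. Ville's inequality states that such a process ever reaches a level $y>0$ with probability at most $1/y$.

Take $y=e^{\theta^2k}\ge(d/\delta)^2$. Except with probability at most $2(\delta/d)^2$, we have
$$\lambda(A_t-B_t)\le\theta^2(B_t+k)$$
for both signs of $\lambda$ and all $t$. Dividing by $\theta$ proves the lemma. □
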